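# Optimal rates of convergence of nearest neighbor estimates for multivariate interpolation problems with random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded $(p,C)$-smooth function is observed without noise at $n$ independent random points of $[0,1]^d$, and the error is measured in $L_1$ of the design measure. For $d\ge2$ and $p>1$ we prove lower bounds for all estimates which use at each point only the function values at its $k$ nearest neighbors, and we construct an estimate attaining them in two settings.

First, let the design density be bounded and $\alpha$-smooth, with a sufficiently large fixed bound, where $\alpha=0$ means boundedness only. For every sufficiently large fixed $k$ the minimax rate of these estimates is $n^{-\gamma}$, where
$$\gamma=\min\left\{\frac pd,\ \min_{j\in\mathbb N,\ j<p}\frac{(1+\alpha)p+j(j-1)}{(1+\alpha)p+j(d-1)}\right\}.$$
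Second, let the design be non-atomic and give mass at least $\rho r^d$ to balls of radius $r\le1$ centered in the cube, with $\rho>0$ fixed and sufficiently small. Then the minimax rate is $n^{-p/d}+n^{-1/d}/k$, uniformly in $k\le n/16$. Hence the theorem of Kohler and Krzyżak that under this condition $p$ neighbors give the optimal rate for $d=1$ and $p\in\mathbb N$ has no analogue with boundedly many neighbors for $d\ge2$ and $p>1$.

*AMS classification:* Primary 62G08; secondary 62C20, 41A25.

*Key words and phrases:* Interpolation, minimax lower bound, nearest neighbors, noiseless regression, random design.

## 1. Introduction

Suppose that $X,X_1,\dots,X_n$ are independent with common distribution $\mu$ on $[0,1]^d$, and that the exact values $m(X_1),\dots,m(X_n)$ of a smooth function $m$ are available. An estimate $m_n$ of $m$ is judged by
$$\mathbf E\int|m_n(x)-m(x)|\,\mu(dx).$$

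Kohler and Krzyżak (2013) proved that for $(p,C)$-smooth functions and uniform design no estimate has a better rate than $n^{-p/d}$. Both of their upper bounds use a fixed number of nearest neighbors. For $p\le1$ and $p<d$, one neighbor gives the rate $n^{-p/d}$ for every design. For $d=1$ and $p\in\mathbb N$, interpolation at the $p$ nearest neighbors gives the rate $n^{-p}$, provided that $\mu$ has no atoms and that the mass of each subinterval of $[0,1]$ is at least proportional to its length.

In this paper we ask how far these results can be extended to $d\ge2$ and $p>1$. We do not fix an interpolation formula. Any rule is admitted, as long as $m_n(x)$ uses only the values of $m$ at the $k$ nearest neighbors of $x$. Since there is no noise to be averaged, one might expect that a large fixed $k$ always suffices. It does not, and we determine the loss exactly.

Under the $d$-dimensional version of the design condition of Kohler and Krzyżak (with a small enough constant), the optimal rate for $k\le n/16$ is $n^{-p/d}+n^{-1/d}/k$. So in the worst case no fixed number of neighbors has a better rate than a single neighbor.

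If instead the design has a bounded density, which may vanish, then a large fixed $k$ recovers part of the smoothness of $m$. The optimal exponent is the number $\gamma$ in the abstract, and it depends on the smoothness of the *design density*. For merely bounded densities (with a large enough bound) it is strictly smaller than $p/d$ for all $d\ge2$ and $p>1$. It equals $p/(p+1)$ for $d=2$, and it behaves like $(2\sqrt p-1)/d$ when $p$ is a square and $d\to\infty$.

The lower bounds rest on the following effect. The neighbors of $x$, at distance about $h$, may all lie in a slab of width $w$ around a hyperplane. On the slab, the $j$-th power of the signed distance to the hyperplane is at most $w^j$ in absolute value. If $w^j\le h^p$, it cannot be told apart from a Taylor remainder at these neighbors, although its value at $x$ is of order $h^j$. The smoothness of the density limits the mass that such a slab can carry.

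The closest earlier results are upper bounds for regular designs. Bauer et al. (2017) studied the supremum norm error for design densities bounded away from zero. Krieg and Sonnleitner (2024) showed that uniformly distributed points on a bounded convex domain give the optimal order of $L_q$ approximation in Sobolev spaces whose integrability index exceeds $q$. This includes the $L_1$ rate $n^{-p/d}$ for integer $p$ and all $d$. They apply moving least squares on cubes chosen according to the gaps in the sample, and do not limit the number of observations in these cubes. Kohler (2014) obtained the rate $n^{-p/d}$ when the points of observation may be chosen adaptively. Consistency of nearest neighbor estimates with fixed $k$ and noiseless data is treated in Györfi et al. (2002) and, in metric spaces, in Györfi et al. (2026). Points drawn from a density are almost surely unisolvent for polynomial interpolation (cf. Dell'Accio, Sommariva and Vianello (2023)). All designs in our lower bounds have densities, so the obstruction is not a failure of unisolvence. We know of no earlier lower bound in this problem which separates the class of all $k$-nearest neighbor estimates from arbitrary estimates.

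Section 2 states the results and Section 3 contains the proofs.

## 2. Main results

**Definition 1** *Let $p=\ell+\beta$ with $\ell\in\mathbb N_0$ and $0<\beta\le1$, and let $C>0$. A function $m:\mathbb R^d\to\mathbb R$ is $(p,C)$-smooth if it is $\ell$ times continuously differentiable and $|\partial^\nu m(x)-\partial^\nu m(z)|\le C\|x-z\|^\beta$ for all $x,z\in\mathbb R^d$ and all multi-indices $\nu$ with $|\nu|=\ell$.*

Throughout, $d\ge2$, $p=\ell+\beta>1$ and $C>0$ are fixed, and $\mathcal F$ is the set of all $(p,C)$-smooth functions $m:\mathbb R^d\to[-1,1]$. We write $\Pi$ for the space of polynomials on $\mathbb R^d$ of degree at most $\ell$, and $D=\binom{d+\ell}{d}$ for its dimension. The closed ball with center $x$ and radius $r$ is $S_r(x)$. The maximal risk of an estimate under the design $\mu$ is
$$\mathcal R(m_n,\mu)=\sup_{m\in\mathcal F}\mathbf E\int|m_n(x)-m(x)|\,\mu(dx).$$
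Let $X_{(1)}(x),\dots,X_{(n)}(x)$ be the design points ordered by increasing distance from $x$, with ties broken by indices.

**Definition 2** *An estimate is a $k$-nearest neighbor estimate if, for some measurable function $\phi_n$,*
$$m_n(x)=\phi_n\big(x,\ X_1,\dots,X_n,\ m(X_{(1)}(x)),\dots,m(X_{(k)}(x))\big).$$

Such an estimate may be nonlinear and may use the positions of all design points. In our lower bounds it may also depend on $\mu$.

Both upper bounds are attained by the same estimate. For $x\notin\{X_1,\dots,X_n\}$ let $\hat q_x$ minimize
$$A_x(q)=\max\left\{\max_{|\nu|\le\ell}|\partial^\nu q(x)|,\ \max_{i\le k}\frac{|q(X_{(i)}(x))-m(X_{(i)}(x))|}{\|X_{(i)}(x)-x\|^p}\right\}$$
over $q\in\Pi$. This is a linear program, modelled on the conditions in Whitney-type extension theorems (cf. Fefferman (2005)). Among the minimizers we take the one with lexicographically smallest coefficients, and we set
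$$m_{n,k}(x)=\hat q_x(x),\qquad m_{n,k}(X_i)=m(X_i).\tag{1}$$
The estimate uses $p$, but neither $C$ nor any information on $\mu$.

For $\alpha\ge0$ and $L\ge1$ let $\mathcal M_{\alpha,L}$ be the class of distributions on $[0,1]^d$ with a density $f\le L$ which, in case $\alpha>0$, is the restriction to $[0,1]^d$ of an $(\alpha,L)$-smooth function. Put
$$\gamma_j=\frac{(1+\alpha)p+j(j-1)}{(1+\alpha)p+j(d-1)},\qquad \gamma=\min\left\{\frac pd,\gamma_1,\dots,\gamma_\ell\right\}.\tag{2}$$
Note that $\gamma\le\gamma_1<1$.

**Theorem 1** *Let $\alpha\ge0$, $L\ge1$ and $k\ge D+\ell$. There is a constant $c_1$, depending only on $d,p,C,\alpha,L$ and $k$, such that for all $n>k$ and all $\mu\in\mathcal M_{\alpha,L}$*
$$\mathcal R(m_{n,k},\mu)\le c_1\cdot n^{-\gamma}.$$

Our second upper bound concerns the $d$-dimensional form of the assumptions in Theorem 2 of Kohler and Krzyżak (2013): for some $\rho>0$,
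$$\mu(\{x\})=0\quad\text{and}\quad\mu(S_r(x))\ge\rho\cdot r^d\qquad\text{for all }x\in[0,1]^d,\ 0<r\le1.\tag{3}$$

**Theorem 2** *There is a constant $c_2$, depending only on $d,p,C$ and $\rho$, such that for all $1\le k\le n$ and all distributions $\mu$ on $[0,1]^d$ satisfying (3)*
$$\mathcal R(m_{n,k},\mu)\le c_2\cdot\left(n^{-p/d}+\frac{n^{-1/d}}{k}\right).$$

The proofs also give two bounds that serve for comparison.

**Remark 1** (a) If $\mu$ has a density bounded away from zero and infinity on $[0,1]^d$, then $\mathcal R(m_{n,k},\mu)=O(n^{-p/d})$ for every fixed $k\ge D+\ell$.

(b) If all data are used, then $\mathcal R(m_{n,n},\mu)=O(n^{-p/d}+(\log n)/n)$ uniformly over non-atomic $\mu$ on $[0,1]^d$, and $\mathcal R(m_{n,n},\mu)=O(n^{-p/d})$ uniformly under (3).

We now show that no other way of using $k$ neighbors improves the order of the bounds in Theorems 1 and 2.

**Theorem 3** *Let $\alpha\ge0$. There are a constant $L_0$, depending only on $d$ and $\alpha$, and constants $c_3,c_4>0$, depending only on $d,p,C$ and $\alpha$, with the following property. Whenever $1\le k\le c_3n$, there is $\mu\in\mathcal M_{\alpha,L_0}$ such that every $k$-nearest neighbor estimate satisfies*
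$$\mathcal R(m_n,\mu)\ge c_4\cdot k^{-2p-2}\cdot n^{-\gamma}.$$

So for $L\ge L_0$ and fixed $k\ge D+\ell$, the minimax rate of $k$-nearest neighbor estimates over $\mathcal M_{\alpha,L}$ is exactly $n^{-\gamma}$, and no choice $k=n^{o(1)}$ improves the exponent. By Remark 1(b), if $\gamma<p/d$, then these estimates are worse than unrestricted ones by a power of $n$.

Solving the inequalities $\gamma_j\ge p/d$ shows that a fixed number of neighbors achieves the rate $n^{-p/d}$ over this class if and only if
$$p<d\qquad\text{and}\qquad\alpha\ \ge\ \max_{1\le j\le\ell}\ \frac{p-j}{p}\left(\frac{jd}{d-p}-1\right).$$
For $1<p\le2$ the threshold is $(p-1)/(d-p)$. For example, if $p=2$ and $d=3$, then a Lipschitz condition on the density is sufficient and no weaker Hölder condition is. The minimum in (2) can be attained at an intermediate degree: for $\alpha=0$, $p=4$ and $d=10$ we have $\gamma=\gamma_2=3/11$. For $\alpha=0$ and $d\to\infty$ we have $d\gamma_j\to p/j+j-1$, which gives the value $2\sqrt p-1$ mentioned in the introduction.

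**Theorem 4** *There is a constant $c_5>0$, depending only on $d,p$ and $C$, with the following property. Whenever $1\le k\le n/16$, there is a distribution $\mu$ on $[0,1]^d$ with an infinitely differentiable density $f\ge1/2$ such that every $k$-nearest neighbor estimate satisfies*
$$\mathcal R(m_n,\mu)\ge c_5\cdot\left(n^{-p/d}+\frac{n^{-1/d}}{k}\right).$$

These designs satisfy (3) for every $\rho\le d^{-d/2}/2$. For such $\rho$ and $k\le n/16$, Theorems 2 and 4 determine the minimax risk up to factors independent of both $n$ and $k$. In this range the rate $n^{-p/d}$ is attainable exactly when $k$ is at least of order $n^{(p-1)/d}$. For $p>d+1$, even the nearest sixteenth of the sample is not enough.

The designs in Theorems 3 and 4 depend on $n$ and $k$, but not on the estimate. We do not claim that the power of $k$ in Theorem 3 or the condition $k\ge D+\ell$ in Theorem 1 is best possible.

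## 3. Proofs

The letters $c,c'$ denote positive constants which may change from line to line. They depend only on the parameters allowed for the constants of the theorem being proved. In particular, they may depend on $k$ only in Section 3.1. Lebesgue measure is denoted by $\lambda$, and $z^{(i)}$ is the $i$-th coordinate of $z$.

### 3.1. Proof of Theorem 1

We need three auxiliary results. The first will also be used for Theorem 2.

**Lemma 1** *There is a constant $c$, depending only on $d,p$ and $C$, such that for every $m\in\mathcal F$ and $x\in[0,1]^d\setminus\{X_1,\dots,X_n\}$ some $q\in\Pi$ satisfies $q(x)=m_{n,k}(x)-m(x)$ and*
$$\max_{|\nu|\le\ell}\ \sup_{[0,1]^d}|\partial^\nu q|\le c,\qquad |q(X_{(i)}(x))|\le c\,\|X_{(i)}(x)-x\|^p\quad(i\le k).$$

**Proof.** The Taylor polynomial $T_x\in\Pi$ of $m$ at $x$ satisfies $|m(z)-T_x(z)|\le c\|z-x\|^p$. Since $|m|\le1$, it is bounded by a constant on $S_1(x)$. By equivalence of norms on $\Pi$, so are its derivatives at $x$. Hence $A_x(\hat q_x)\le A_x(T_x)\le c$, and $q=\hat q_x-T_x$ has the required properties. □

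For $q\in\Pi$ and $w>0$ define
$$Z(q,w)=\left\{z\in\mathbb R^d:\ |q(z)|<w^{|\nu|}\,|\partial^\nu q(z)|\ \text{ for some }1\le|\nu|\le\ell\right\}.$$
Outside this set, the value of $q$ controls all its derivatives. The next lemma bounds the share of the mass of a ball that $Z(q,w)$ can carry.

**Lemma 2** *Let $\mu\in\mathcal M_{\alpha,L}$, $x\in[0,1]^d$, $0<h\le\sqrt d$ and $M=\mu(S_h(x))>0$. Put*
$$\sigma=\min\left\{h,\ (M/h^{d-1})^{1/(1+\alpha)}\right\}.\tag{4}$$
*Then $\mu(Z(q,w)\cap S_h(x))\le c\,M\,w/\sigma$ for all $q\in\Pi$ and $w>0$.*

**Proof.** Write $Z=Z(q,w)$. We first show that
$$\lambda(Z\cap S_r(y))\le c\,w\,r^{d-1}\qquad(y\in\mathbb R^d,\ r>0).\tag{5}$$
If $|\partial^\nu q(z)|\ge w|\partial_i\partial^\nu q(z)|$ for all $|\nu|<\ell$ and all $i$, then $z\notin Z$ by induction on $|\nu|$. So $Z$ is covered by at most $dD$ sets of the form $\{|g|<w|\partial_ig|\}$ with $g\in\Pi$.

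Restrict $g$ to a line parallel to the $i$-th axis. If the restriction is constant, the line does not meet this set. Otherwise, on the line, $g'(u)/g(u)=\sum_\zeta(u-\zeta)^{-1}$, where the sum runs over the at most $\ell$ complex zeros. Thus $|g(u)|<w|g'(u)|$ forces $u$ to be within distance $\ell w$ of a zero. The line therefore meets the set in length at most $2\ell^2w$, and Fubini's theorem gives (5).

Let $K=S_h(x)\cap[0,1]^d$. Next we show that
$$f(z)\le c\,\sigma^{-d}\mu(K\cap S_\sigma(z))+c\,\sigma^\alpha\qquad(z\in K).\tag{6}$$
For $\alpha=0$ this follows from $f\le L$, so let $\alpha>0$. Shrinking $[0,1]^d$ towards $x$ by the factor $h/\sqrt d$ shows that $K$ contains a ball of radius $h/(2\sqrt d)$. Shrinking the convex set $K$ towards $z$ by the factor $\sigma/(2h)$ then shows that $K\cap S_\sigma(z)$ contains a ball $B$ of radius $\sigma/(4\sqrt d)$. Let $T$ be the Taylor polynomial of $f$ at $z$ of degree $\lceil\alpha\rceil-1$, so that $|f-T|\le c\sigma^\alpha$ on $B$. The point $z$ is within distance $\sigma$ of the center of $B$. By scaling, equivalence of norms and $f\ge0$,
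$$f(z)=T(z)\le c\,\sigma^{-d}\int_B|T|\,d\lambda\le c\,\sigma^{-d}\mu(B)+c\,\sigma^\alpha,$$
which proves (6).

Integrating (6) over $Z\cap K$ and using Fubini's theorem and (5), we get
$$\mu(Z\cap K)\le c\,\sigma^{-d}\int_K\lambda(Z\cap S_\sigma(y))\,\mu(dy)+c\,\sigma^\alpha\lambda(Z\cap K)\le c\,\frac w\sigma M+c\,\sigma^\alpha w\,h^{d-1}.$$
By (4), $\sigma^\alpha h^{d-1}\le M/\sigma$, and the assertion follows. □

The polynomial in Lemma 1 depends on the data, so we need a bound that is uniform in $q$. Its proof uses the symmetrization of Vapnik and Chervonenkis (1971) with a second sample of a different size, as in Devroye (1982).

**Lemma 3** *Let $U_1,\dots,U_k$ be independent and identically distributed in $\mathbb R^d$, where $k\ge D$. Let $w,\theta>0$ and assume $\mathbf P\{U_1\in Z(q,w)\}\le\theta$ for all $q\in\Pi$. Then*
$$\mathbf P\{U_1,\dots,U_k\in Z(q,w)\text{ for some }q\in\Pi\}\le c\,\theta^{k-D+1}.$$

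**Proof.** Let $F(J,r)$ be the largest number of sign vectors in $\{-,0,+\}^J$ produced by $J$ linear forms on $\mathbb R^r$. A new nonzero form splits a sign class, which is convex, into at most three parts, and only if the class meets its kernel. Hence $F(J,r)\le F(J-1,r)+2F(J-1,r-1)$. Together with $F(J,1)\le3$ and $F(0,r)=1$ this gives the familiar bound $F(J,r)\le3(2J+1)^{r-1}$.

Whether $z\in Z(q,w)$ is determined by the signs of the at most $2D$ linear forms $q\mapsto w^{|\nu|}\partial^\nu q(z)\pm q(z)$. So the sets $Z(q,w)$, $q\in\Pi$, cut out at most $cJ^{D-1}$ subsets of any $J\ge1$ points.

Put $N=\lfloor1/(2\theta)\rfloor$ and add independent copies $U_{k+1},\dots,U_{k+N}$. Let $E$ be the event in the lemma, and let $E'$ be the event that
$$\{i\le k+N:\ U_i\in Z(q,w)\}=\{1,\dots,k\}\quad\text{for some }q\in\Pi.$$
Both events are given by semialgebraic conditions and are therefore measurable. On $E$ we have $\mathbf P\{E'\mid U_1,\dots,U_k\}\ge1-N\theta\ge1/2$. By exchangeability every $k$-element set of indices is cut out with the same probability, so
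$$\binom{N+k}{k}\mathbf P(E')\le c\,(N+k)^{D-1}.$$
Hence $\mathbf P(E)\le c(N+k)^{D-1-k}$. Since $N+k\ge1/(2\theta)$, the lemma follows. □

**Proof of Theorem 1.** Fix $m\in\mathcal F$ and put
$$\Delta=|m_{n,k}(X)-m(X)|,\qquad H=\|X_{(k+1)}(X)-X\|,\qquad M=\mu(S_H(X)).$$
Since $\mu$ has a density, the following standard facts hold (cf. Biau and Devroye (2015)). Given $X$ and $H$, the $k$ nearest neighbors of $X$, taken in random order, are independent with distribution $\mu(\,\cdot\cap S_H(X))/M$. Given $X$, the variable $M$ has the beta distribution with parameters $k+1$ and $n-k$. In particular, for each fixed $b>-k-1$,
$$\mathbf E\{(nM)^b\mid X\}=n^b\,\frac{\Gamma(k+1+b)\,\Gamma(n+1)}{\Gamma(k+1)\,\Gamma(n+1+b)}\le c.\tag{7}$$

*In the first step we bound the conditional expectation of $\Delta$.* Let $W$ be the infimum of all $w>0$ for which some set $Z(q,w)$, $q\in\Pi$, contains all $k$ nearest neighbors of $X$. Define $\sigma$ by (4) with $h=H$. Lemmas 2 and 3 give
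$$\mathbf P\{W<w\mid X,H\}\le c\,(w/\sigma)^{k-D+1}\qquad(w>0).$$
Since $k-D+1>\ell$, we have $W>0$ almost surely and
$$\mathbf E\{W^{-j}\mid X,H\}\le c\,\sigma^{-j}\qquad(1\le j\le\ell).$$

Let $q$ be the polynomial of Lemma 1 for $x=X$. If $w<W$, then one of the $k$ nearest neighbors, say $z$, lies outside $Z(q,w)$. We have $|q(z)|\le cH^p$, and therefore $|\partial^\nu q(z)|\le c\min\{1,H^pw^{-|\nu|}\}$ for $1\le|\nu|\le\ell$. Expanding $q$ at $z$ and letting $w\uparrow W$ yields
$$\Delta=|q(X)|\le cH^p+c\sum_{j=1}^\ell H^j\min\{1,H^pW^{-j}\}.$$
By Jensen's inequality,
$$\mathbf E\{\Delta\mid X,H\}\le cH^p+c\sum_{j=1}^\ell H^j\min\{1,H^p\sigma^{-j}\}.\tag{8}$$

Put $a_j=j/(1+\alpha)$, $\kappa_j=p+a_j(d-1)$, $V=1+(nM)^{-\ell}$ and
$$g_0(t)=t^p,\qquad g_j(t)=t^j\min\{1,n^{a_j}t^{\kappa_j}\}\quad(1\le j\le\ell).$$
We have $\sigma^{-j}\le H^{-j}+(H^{d-1}/M)^{a_j}$ and $(nM)^{-a_j}\le V$. So (8) implies
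$$\mathbf E\Delta\le c\sum_{j=0}^\ell\mathbf E\{Vg_j(H)\}.\tag{9}$$

*In the second step we bound the right-hand side of (9).* Let $0<t\le\sqrt d$. If $H>t$, then $M\ge\mu(S_t(X))$. By (7),
$$\mathbf E\{VI_{\{H>t\}}\}\le\mathbf E\left\{\frac{VM}{\mu(S_t(X))}\right\}\le\frac cn\int\frac{\mu(dx)}{\mu(S_t(x))}\le\frac{c}{nt^d}.$$
For the last inequality, partition $[0,1]^d$ into at most $ct^{-d}$ sets of diameter at most $t$. Each contributes at most one to the integral (cf. (5.1) in Györfi et al. (2002)).

Each $g_j$ is increasing and absolutely continuous with $tg_j'(t)\le cg_j(t)$, and $\mathbf EV\le c$. With $t_0=n^{-1/d}$ we obtain
$$\mathbf E\{Vg_j(H)\}\le c\,g_j(t_0)+c\,G_j,\qquad G_j=\frac1n\int_{t_0}^{\sqrt d}g_j(t)\,t^{-d-1}\,dt.$$
For $j=0$ this is at most $c(n^{-p/d}+(\log n)/n)$. For $j\ge1$ we have
$$g_j(t_0)\le n^{-(p+j-a_j)/d}\le n^{-p/d},$$
and there are three cases for $G_j$.

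- If $j\ge d$, then $g_j(t)\le t^j$ gives $G_j\le c(\log n)/n$.
- If $j<d<j+\kappa_j$, we extend the integral to $(0,\infty)$ and split it at $h_j=n^{-a_j/\kappa_j}$. This gives $G_j\le c\,h_j^{j-d}/n=c\,n^{-\gamma_j}$.
- If $j+\kappa_j\le d$, then $\alpha>0$, because $j+\kappa_j=p+jd$ for $\alpha=0$. So $a_j<j$. Since $g_j(t)t^{-d}\le n^{a_j}t_0^{j+\kappa_j-d}$ for $t\ge t_0$, we get $G_j\le c\,n^{-(p+j-a_j)/d}\log n\le c\,n^{-p/d}$.

Because $\gamma<1$, all these terms are at most $c\,n^{-\gamma}$. □

**Proof of Remark 1(a).** Take $\alpha=0$. Here $M\ge cH^d$, so $\sigma\ge cH$. Then (8) and (7) give $\mathbf E\Delta\le c\,\mathbf EH^p\le c\,\mathbf EM^{p/d}\le c\,n^{-p/d}$. □

### 3.2. Proof of Theorem 2

Let $Q\subseteq[0,1]^d$ be a cube. We say that $x\in Q$ is *controlled in $Q$* by $x_1,\dots,x_N$ if
$$|q(x)|\le D\cdot\max\{|q(x_i)|:\ x_i\in Q\}\qquad\text{for all }q\in\Pi,$$
where $\max\emptyset=0$. Adding points preserves this property. Put
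$$\pi_N(Q)=\mathbf P\{X\in Q\text{ and }X\text{ is not controlled in }Q\text{ by }X_1,\dots,X_N\}.$$
The next lemma combines the classical choice of a basis of maximal volume (cf., e.g., Awerbuch and Kleinberg (2008)) with a leave-one-out argument (cf. Haussler, Littlestone and Warmuth (1994)).

**Lemma 4** *For every $\mu$ and $N\ge0$ we have $\pi_N(Q)\le D/(N+1)$. If (3) holds and $Q$ has side length $t$, then*
$$\pi_N(Q)\le\frac{c}{N+1}\exp(-c'Nt^d).$$

**Proof.** Consider the evaluation functionals on $\Pi$ at those of the points $X,X_1,\dots,X_N$ which lie in $Q$. Choose among them a basis of their span whose determinant has maximal absolute value. By Cramer's rule, each of the others is a combination of these at most $D$ functionals with coefficients in $[-1,1]$. So at most $D$ of the $N+1$ points lie in $Q$ without being controlled by the remaining ones. Exchangeability gives the first assertion.

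By scaling and equivalence of norms, $\sup_Q\|\nabla q\|\le(c/t)\sup_Q|q|$ for $q\in\Pi$. Divide $Q$ into $K^d$ congruent subcubes, where $K$ is a sufficiently large integer depending only on $d$ and $\ell$. If each subcube contains a sample point, then $\sup_Q|q|\le2\max_{X_i\in Q}|q(X_i)|$, so every point of $Q$ is controlled.

Hence the event defining $\pi_N(Q)$ implies two independent events. The first is that $X$ lies in $Q$ and is not controlled by the first $\lfloor N/2\rfloor$ points. It has probability at most $2D/(N+1)$. The second is that some subcube contains none of the other $\lceil N/2\rceil$ points. By (3) it has probability at most $K^d\exp(-c'Nt^d)$. □

**Proof of Theorem 2.** Let $t$ run through the levels $1,1/2,1/4,\dots$, and let $\mathcal Q_t$ be the partition of $[0,1]^d$ into dyadic cubes of side length $t$. Let $E_t$ be the event that $X$ is not controlled by $X_1,\dots,X_n$ in its cube of $\mathcal Q_t$. Let $N_t$ be the number of design points in $S_{\sqrt d\,t}(X)$. If $N_t\le k$, then all design points in the cube of $X$ are among its $k$ nearest neighbors.

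Since $\mu$ has no atoms, almost surely $X\notin\{X_1,\dots,X_n\}$. Then $E_t$ and $N_t\le k$ both hold for all small $t$. Let $T$ be the largest level at which both hold. Fix $m\in\mathcal F$ and let $q$ be the polynomial of Lemma 1 for $x=X$. There are three cases.

- If $T=1$, then $|q(X)|\le c=cT^p$.
- If $T<1$ and $N_{2T}\le k$, then $E_{2T}$ fails. So $X$ is controlled by points which are among its $k$ nearest neighbors and within distance $2\sqrt d\,T$ of it. Hence $|q(X)|\le cT^p$.
- If $T<1$ and $N_{2T}>k$, then $\|X_{(1)}(X)-X\|\le2\sqrt d\,T$. Hence $|q(X)|\le|q(X_{(1)}(X))|+cT\le cT\le cT\,N_{2T}/k$.

Therefore
$$|m_{n,k}(X)-m(X)|\le c\sum_tI_{E_t}\left(t^p+\frac{t\,N_{2t}}{k}\right).\tag{10}$$

Summing Lemma 4 over the $t^{-d}$ cubes of $\mathcal Q_t$ gives $\mathbf P(E_t)\le c\exp(-c'nt^d)$ if $nt^d\ge1$. For $nt^d<1$ this bound is trivial.

For $Q\in\mathcal Q_t$ let $Q^*$ be the set of points within distance $2\sqrt d\,t$ of $Q$. Each point lies in boundedly many of the sets $Q^*$. A point which is not controlled remains so when one design point is deleted. Thus
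$$\mathbf E\{I_{E_t}N_{2t}\}\le\sum_{Q\in\mathcal Q_t}\sum_{i=1}^n\mathbf P\{X\in Q,\ E_t,\ X_i\in Q^*\}\le\sum_{Q\in\mathcal Q_t}n\,\mu(Q^*)\,\pi_{n-1}(Q)\le c\exp(-c'nt^d).$$
Finally, $\sum_tt^b\exp(-c'nt^d)\le c\,n^{-b/d}$ for $b\in\{1,p\}$. Taking expectations in (10) proves the theorem. □

**Proof of Remark 1(b).** For $k=n$ the third case cannot occur, so $\mathcal R(m_{n,n},\mu)\le c\sum_tt^p\,\mathbf P(E_t)$ for every non-atomic $\mu$. Under (3) this is at most $c\,n^{-p/d}$. In general $\mathbf P(E_t)\le\min\{1,Dt^{-d}/n\}$ by Lemma 4, which gives the other bound. □

### 3.3. Proof of Theorem 3

We use Theorem 3 of Kohler and Krzyżak (2013): if $\mu$ is uniform on $[0,1]^d$ and $n\ge2$, then every estimate satisfies
$$\mathcal R(m_n,\mu)\ge c\,n^{-p/d}.\tag{11}$$
Their proof, following Stone (1982), takes $m$ to be a random sum of small bumps. In the next lemma we add a random polynomial to such a sum. The error comes from the polynomial, and the bumps hide it from the nearest neighbors.

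Fix an infinitely differentiable function $\varphi:\mathbb R\to[0,1]$ with support in $(-1,1)$ and $\varphi=1$ on $[-1/2,1/2]$.

**Lemma 5** *Let $1\le j\le\ell$, $0<s\le1$, $w>0$ and $r\ge w+2s$. Let $G$ be the event that the $k$ nearest neighbors of $X$ have pairwise distances at least $2s$ in the maximum norm and that, for some $a\in[0,1]$,*
$$|X^{(1)}-a|\ge r\qquad\text{and}\qquad|z^{(1)}-a|\le w\ \text{ for each of these neighbors }z.$$
*Then for every $\mu$ on $[0,1]^d$ and every $k$-nearest neighbor estimate,*
$$\mathcal R(m_n,\mu)\ge c\cdot\frac{r^j}{1+k\,w^js^{-p}}\cdot\mathbf P(G),$$
*where $c>0$ depends only on $d,p$ and $C$.*

**Proof.** Put $\psi(z)=\prod_{i=1}^d\varphi(z^{(i)})$, and $\psi_b(z)=\psi(z/s-b)$ for $b\in\mathbb Z^d\cap[0,1/s+1]^d$. Let $\theta\in\mathbb R^J$ be the vector of all coefficients $u_0,\dots,u_j$ and $v_b$ in
$$m_\theta(z)=c_0\left(\psi(z/2)\sum_{i=0}^ju_i\,(z^{(1)})^i+s^p\sum_bv_b\,\psi_b(z)\right).$$
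At most $2^d$ of the supports of the $\psi_b$ contain any given point. So for $\theta\in[-1,1]^J$, the derivatives of order $i\le\ell+1$ of the second summand are bounded by $cs^{p-i}$. The increments of its derivatives of order $\ell$ are thus at most $c\min\{s^\beta,s^{\beta-1}\|x-z\|\}\le c\|x-z\|^\beta$. Hence we can fix $c_0>0$, depending only on $d,p$ and $C$, such that $m_\theta\in\mathcal F$ for all $\theta\in[-1,1]^J$.

Fix values of $X=x$ and $X_1,\dots,X_n$ for which $G$ holds. Let $a$ be as in the definition of $G$, and let $z_1,\dots,z_k$ be the nearest neighbors of $x$. Choose $b_i$ with $\|z_i/s-b_i\|_\infty\le1/2$. Then $\psi_{b_i}(z_i)=1$. The function $\psi_{b_i}$ vanishes at the other $k-1$ neighbors and, since $r\ge w+2s$, also at $x$. Put
$$\tau=\frac1{2\,(2^j+kw^js^{-p})}.$$
Expanding $(z^{(1)}-a)^j$, we obtain a vector $\delta\in\mathbb R^J$ with $\sum_i|\delta_i|\le\tau(2^j+kw^js^{-p})=1/2$ such that on $[0,1]^d$
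$$m_\delta(z)=c_0\tau\left((z^{(1)}-a)^j-\sum_{i=1}^k(z_i^{(1)}-a)^j\,\psi_{b_i}(z)\right).$$
Then $m_\delta(z_i)=0$ for all $i\le k$, and $|m_\delta(x)|\ge c_0\tau r^j$.

Let $e(\theta)$ be the absolute error of the estimate at $x$ when $m=m_\theta$. By Definition 2, the estimate has the same value at $x$ for $m_{\theta+\delta}$ and for $m_{\theta-\delta}$. Hence
$$e(\theta+\delta)+e(\theta-\delta)\ge2|m_\delta(x)|.$$
The box $B=\prod_i[-1+|\delta_i|,1-|\delta_i|]$ satisfies $B\pm\delta\subseteq[-1,1]^J$. Therefore
$$2^{-J}\int_{[-1,1]^J}e(\theta)\,d\theta\ge2^{-J}\int_B\frac{e(\theta+\delta)+e(\theta-\delta)}2\,d\theta\ge|m_\delta(x)|\prod_i(1-|\delta_i|)\ge\frac{c_0\tau r^j}2.$$
The supremum over $\mathcal F$ is at least the average over $\theta\in[-1,1]^J$. Fubini's theorem now gives $\mathcal R(m_n,\mu)\ge c_0\tau r^j\,\mathbf P(G)/2$. □

We also use the following consequence of Chebyshev's inequality. If $N$ is binomial with $\mathbf EN\ge8k$, then
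$$\mathbf P\{N<k\}\le\frac{64}{49\,\mathbf EN}\le\frac14.\tag{12}$$

**Proof of Theorem 3.** If $\gamma=p/d$, we take the uniform design and apply (11). So let $\gamma=\gamma_j$ with $1\le j\le\ell$.

*In the first step we construct the design.* Put $A=8(8\sqrt d)^{d-1}$ and define $h,w>0$ by
$$w^j=h^p,\qquad h^{d-1}w^{1+\alpha}=\frac{Ak}n.\tag{13}$$
Thus $h=(Ak/n)^{j/((1+\alpha)p+j(d-1))}$. Since $p>j$, we can choose $c_3$ so small that $k\le c_3n$ implies $h\le1/8$ and $w\le h/16$. Put
$$\varepsilon=\frac1{4nh^d}=\frac{w^{1+\alpha}}{4Akh}\le\frac{w^\alpha}{16},\qquad\mathcal A=\{h,2h,3h,\dots\}\cap(0,1/4],$$
$$f_1(z)=\varepsilon+w^\alpha\sum_{a\in\mathcal A}\varphi\left(\frac{z^{(1)}-a}{w}\right).$$
Then $\eta=\int_{[0,1]^d}f_1\,d\lambda\le\varepsilon+w/(2h)<1$. Let $f_0$ be a fixed infinitely differentiable probability density with compact support in $(1/2,1)^d$. Let $\mu$ have the density
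$$f=f_1+(1-\eta)f_0\quad\text{on }[0,1]^d.$$
The summands indexed by $\mathcal A$ have disjoint supports, so the derivatives of $f_1$ of order $i\le\lceil\alpha\rceil$ are bounded by a constant times $w^{\alpha-i}$. As in the proof of Lemma 5, it follows that $\mu\in\mathcal M_{\alpha,L_0}$ with $L_0$ depending only on $d$ and $\alpha$.

*In the second step we bound $\mathbf P(G)$ from below*, for $r=h/8$ and $s=h/(256A^2k^2)$. These values satisfy $r\ge w+2s$. Let $a\in\mathcal A$ and $x\in[0,1]^d$ with
$$h/8\le x^{(1)}-a\le h/4.\tag{14}$$
Put $B=S_{h/2}(x)\cap[0,1]^d$ and $B'=\{z\in B:|z^{(1)}-a|\le w\}$. The set $B$ meets neither the support of $f_0$ nor the slab $\{|z^{(1)}-a'|\le w\}$ of any other $a'\in\mathcal A$. We consider three events.

(i) *Some design point lies in $B\setminus B'$.* There $f=\varepsilon$, and $\lambda(B)\le h^d$. So this event has probability at most $n\varepsilon h^d=1/4$.

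(ii) *Fewer than $k$ design points lie in $B'$.* The set $B'$ contains all $z\in[0,1]^d$ with $|z^{(1)}-a|\le w/2$ and $|z^{(i)}-x^{(i)}|\le h/(8\sqrt d)$ for $i\ge2$. On these points $f\ge w^\alpha$, so by (13)
$$\mu(B')\ge w^{1+\alpha}\left(\frac h{8\sqrt d}\right)^{d-1}=\frac{8k}n.$$
By (12) the event has probability at most $1/4$.

(iii) *Two design points in $B'$ have distance less than $2s$ in the maximum norm.* On $B'$ we have $f\le2w^\alpha$. So this event has probability at most
$$n^2\cdot4w^{1+\alpha}h^{d-1}\cdot4w^{1+\alpha}(4s)^{d-1}=16A^2k^2\left(\frac{4s}h\right)^{d-1}\le\frac14.$$
Here we used $d\ge2$.

If $X=x$ and none of the three events occurs, then the $k$ nearest neighbors of $x$ lie in $B'$ and $G$ holds. Since $|\mathcal A|\ge1/(8h)$, the points satisfying (14) for some $a\in\mathcal A$ form a set of Lebesgue measure at least $1/64$. As $f\ge\varepsilon$, we get $\mathbf P(G)\ge\varepsilon/256$.

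*In the last step we apply Lemma 5.* By (13), $kw^js^{-p}=k(h/s)^p\le c\,k^{2p+1}$ and $h^{j-d}=(Ak/n)^{\gamma_j-1}$. Hence
$$\mathcal R(m_n,\mu)\ge c\,k^{-2p-1}\,\frac{h^{j-d}}n\ge c\,k^{-2p-2}\,n^{-\gamma_j}.\qquad\square$$

### 3.4. Proof of Theorem 4

If $n^{-p/d}\ge n^{-1/d}/k$, the uniform design and (11) give the assertion. It remains to construct an admissible design with $\mathcal R(m_n,\mu)\ge c\,n^{-1/d}/k$.

Put $h=1/\lceil(2n)^{1/d}\rceil$, so that $2^{-d-1}/n\le h^d\le1/(2n)$. Partition $[0,1]^d$ into cubes of side length $h$ and select $J=\lfloor n/(16k)\rfloor\ge n/(32k)$ of them, with centers $y_1,\dots,y_J$. For $0<w\le h/32$ let $f_i$ be the probability density proportional to
$$\varphi\left(\frac{z^{(1)}-y_i^{(1)}}w\right)\prod_{l=2}^d\varphi\left(\frac{16\sqrt d\,(z^{(l)}-y_i^{(l)})}h\right).$$
Its support lies in $S_{h/8}(y_i)$. Let $\mu$ have the density
$$f=\frac12+\frac1{2J}\sum_{i=1}^Jf_i\quad\text{on }[0,1]^d.$$
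We regard each design point as drawn from one of the $J+1$ components of this mixture.

The distribution of the second coordinate of $X$ is continuous and does not depend on $w$. So we can first choose $0<s\le h/64$ such that, with probability at least $3/4$, the second coordinates of $X_1,\dots,X_n$ differ pairwise by at least $2s$. Then we set
$$w=\min\{h/32,\ s^p/k\},\qquad r=h/16.$$
These values satisfy $r\ge w+2s$ and $kws^{-p}\le1$.

Let $x\in S_{h/8}(y_i)$ with $|x^{(1)}-y_i^{(1)}|\ge r$. The ball $S_{h/4}(x)$ contains the support of $f_i$ and lies in the interior of the cube with center $y_i$. The probability that it contains a design point from the uniform component is at most $nh^d/2\le1/4$. Since $n/(2J)\ge8k$, inequality (12) shows that the probability that fewer than $k$ design points come from $f_i$ is at most $1/4$.

So with probability at least $1/4$, all $k$ nearest neighbors of $x$ come from $f_i$ and have pairwise distances at least $2s$ in the maximum norm. In that case the event $G$ of Lemma 5 holds for $X=x$ with $a=y_i^{(1)}$.

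For each $i$ these points $x$ form a set of volume $c\,h^d$, and the $J$ sets are disjoint. Since $f\ge1/2$, we get $\mathbf P(G)\ge c\,Jh^d\ge c/k$. Lemma 5 with $j=1$ now yields
$$\mathcal R(m_n,\mu)\ge c\,\frac hk\ge c\,\frac{n^{-1/d}}k.\qquad\square$$
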